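# From 1/e to 1/2: Optimal Variational Inference for Probabilistic Integer Submodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer submodular functions define expressive distributions over multisets, whose partition function $Z$ is intractable. Sahin et al. (2020) showed that the mean-field evidence lower bound (ELBO) of these models is DR-submodular, which gives a $1/e$ fraction of the best ELBO. The best current factor for general DR-submodular maximization under down-closed constraints is about $0.464$, and no method for that class can reach $0.471$. In this work, we obtain the factor $1/2$, and we obtain it against $\log Z$ itself. For $n$ variables with any number of levels and a nonnegative energy, one pass returns a product distribution with $\mathrm{ELBO}\ge\frac12\log Z+\frac n2\log 2$. We then determine all attainable guarantees that combine $\log Z$, the energies of the two extreme states and a term linear in $n$. Our algorithm attains them simultaneously. Finally, we treat continuous variables and give a variant with a constant number of adaptive rounds.

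## 1 Introduction

Submodular functions express diversity and coverage, and the Gibbs distributions $p(x)=e^{f(x)}/Z$ that they induce are called *Probabilistic Submodular Models* (Djolonga & Krause, 2014). Mean-field inference replaces $p$ by a product distribution, chosen to maximize a lower bound on $\log Z$, the ELBO. For binary variables this is DR-submodular maximization over a box, and half of the best ELBO can be attained (Bian et al., 2019; Niazadeh et al., 2018).

Sahin et al. (2020) allowed each variable to take $k$ ordered levels. Their main result is that the *Generalized Multilinear Extension* (GME) of an integer submodular function is DR-submodular, and hence so is the ELBO. The feasible region is now a product of simplices, so they use a $1/e$-approximation for down-closed constraints. The factor for that general problem has since risen to $0.401$ (Buchbinder & Feldman, 2024) and to $2\sqrt3-3\approx0.464$ (Aggarwal & Du, 2026). However, it cannot reach $0.471$ (Aggarwal & Lu, 2026). Moreover, all these guarantees compare with the best product distribution, whose ELBO may lie well below $\log Z$.

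We make the following contributions:

1. We give a one-pass algorithm which uses $2nk$ evaluations of the GME and, for every integer submodular $f$, achieves
$$\mathrm{ELBO}\ \ge\ \tfrac12\log Z+\tfrac14\big(f(\mathbf 0)+f(\mathbf u)\big)+\tfrac n2\log2. \tag{1}$$
Here $\mathbf 0$ and $\mathbf u$ are the lowest and highest states. This improves the known guarantee even for $k=2$. The same pass computes an upper bound on $\log Z$.
2. We characterize the guarantees of this form that polynomially many value queries can attain. In particular, the constants in (1) are optimal.
3. For $f\ge0$, we attain $(\frac12-\varepsilon)\log Z$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ adaptive rounds.

| Method | Levels | Factor | Benchmark |
|---|---|---|---|
| Bian et al. (2019); Niazadeh et al. (2018) | $k=2$ | $1/2$ | best ELBO |
| Sahin et al. (2020) | any | $1/e$ | best ELBO |
| The same, with the solver of Aggarwal & Du (2026) | any | $0.464$ | best ELBO |
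| **This work** | any | $1/2$ | $\log Z+n\log2$ |

*Table 1. Guarantees for $f\ge 0$. We grant the general-purpose solvers their regularity assumptions.*

## 2 Problem Setting

Let $u=k-1\ge1$ and $\mathbf u=(u,\dots,u)$. Throughout, $f:\{0,\dots,u\}^n\to\mathbb R$ is *integer submodular*:
$$f(x)+f(y)\ge f(x\vee y)+f(x\wedge y).$$
We assume neither monotonicity nor diminishing returns. We write $M=\max f-\min f$.

Vectors in $\mathbb R^k$ are indexed by the levels $0,\dots,u$, and $e_j$ is the point mass at level $j$. A tuple $\rho=(\rho_1,\dots,\rho_n)$ of probability vectors defines a product distribution $q_\rho$. With $H$ denoting entropy, the GME and the ELBO are
$$F(\rho)=\mathbb E_{q_\rho}f,\qquad \mathrm{ELBO}(\rho)=F(\rho)+\sum_iH(\rho_i).$$
Every distribution $\mu$ satisfies $\mathbb E_\mu f+H(\mu)\le\log Z$, with equality for $\mu=p$. Hence
$$\max f\le\max_\rho\mathrm{ELBO}(\rho)\le\log Z.$$

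Let $G_i(\rho)\in\mathbb R^k$ be the vector whose $j$-th entry is the value of $F$ after $\rho_i$ is replaced by $e_j$. It does not depend on $\rho_i$, and $F(\rho)=\langle\rho_i,G_i(\rho)\rangle$.

We write $\rho\preceq\rho'$ if $\langle\rho_i'-\rho_i,v\rangle\ge0$ for every $i$ and every nondecreasing $v\in\mathbb R^k$. In this case, feeding the same uniform random numbers into the quantile functions yields *coupled samples* $x\sim q_\rho$ and $x'\sim q_{\rho'}$ with $x\le x'$.

Running times count operations on real numbers, including $\exp$ and $\log$.

## 3 Balanced Marginals

We need a form of diminishing returns that respects the order of the levels.

**Proposition 1.** *If $\rho\preceq\rho'$, then $G_i(\rho)-G_i(\rho')$ is nondecreasing for every $i$, and $F$ is concave on the segment from $\rho$ to $\rho'$.*

*Proof.* Let $x\le x'$ be coupled samples and let $j<j'$. Submodularity gives
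$$f(j',x_{-i})-f(j',x'_{-i})\ge f(j,x_{-i})-f(j,x'_{-i}).$$
Taking expectations proves the first claim. The points $\rho^t=(1-t)\rho+t\rho'$ increase with $t$ in the order $\preceq$. By the first claim, $\frac{d}{dt}F(\rho^t)=\sum_i\langle\rho_i'-\rho_i,G_i(\rho^t)\rangle$ is nonincreasing. ∎

Comparing only the entries $0$ and $j$ recovers the DR-submodularity proved by Sahin et al. (2020). The other comparisons are what lets us pass the barrier for general DR-submodular functions.

Suppose that we must fix one marginal while other variables are undecided. Setting these to level $0$ gives a vector $G_i=a$, and setting them to level $u$ gives a vector $G_i=b$. This raises the question:

*Which marginal performs well for every possibility between $a$ and $b$?*

Let $a,b\in\mathbb R^k$ be such that $d=a-b$ is nondecreasing. For a probability vector $\xi$ and independent $J,J'\sim\xi$, define
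$$U_j=\mathbb E\max\{a_j-a_J,\ b_j-b_J\}=b_j-\langle\xi,b\rangle+\mathbb E(d_j-d_J)_+,$$
$$\Gamma=\langle\xi,U\rangle=\mathbb E(d_{J'}-d_J)_+,\qquad P=\langle\xi-e_0,d\rangle,\qquad Q=\langle e_u-\xi,d\rangle.$$
The numbers $\Gamma,P,Q$ are nonnegative. We call $\xi$ **$\eta$-balanced** for $(a,b)$ if its entries are positive and
$$\big|U_j-\Gamma-H(\xi)-\log\xi_j\big|\le\eta\quad\text{for all }j. \tag{2}$$
For $\eta=0$, this is the fixed-point equation $\xi_j\propto e^{U_j}$. Section 6 shows that a solution exists and can be found by bisection.

By *weights* we mean nonnegative numbers $(\alpha,\beta_0,\beta_1)$ with sum one. They are *admissible* if $\alpha^2\le4\beta_0\beta_1$.

**Proposition 2.** *Let $\xi$ be $\eta$-balanced for $(a,b)$. Then:*

1. *If $a-g$ and $g-b$ are nondecreasing, then for every $j$,*
$$g_j-\langle\xi,g\rangle\le\Gamma+H(\xi)+\log\xi_j+\eta.$$
2. *At the two extreme levels,*
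$$\langle\xi-e_0,a\rangle+H(\xi)\ge P-\Gamma-\log\xi_0-\eta,$$
$$\langle\xi-e_u,b\rangle+H(\xi)\ge Q-\Gamma-\log\xi_u-\eta.$$
3. *For all admissible weights, $\Gamma\le\beta_0P+\beta_1Q$. In particular, $4\Gamma\le P+Q$.*

*Proof.* The difference $g_j-g_J$ is at most $a_j-a_J$ when $j\ge J$, and at most $b_j-b_J$ when $j\le J$. So $g_j-\langle\xi,g\rangle\le U_j$, and (2) gives the first statement.

Since $d$ is nondecreasing, $U_0=b_0-\langle\xi,b\rangle$ and $U_u=a_u-\langle\xi,a\rangle$. Therefore $\langle\xi-e_0,a\rangle=P-U_0$ and $\langle\xi-e_u,b\rangle=Q-U_u$. Now (2) gives the second statement.

For the third, let $W=P+Q=d_u-d_0$. If $W=0$, then $\Gamma=0$, so assume $W>0$. For $s,t\in[0,W]$ we have $W(s-t)_+\le s(W-t)$. Substitute $s=d_{J'}-d_0$ and $t=d_J-d_0$. By independence, $W\Gamma\le PQ$. On the other hand,
$$W(\beta_0P+\beta_1Q)=\beta_0P^2+\beta_1Q^2+(\beta_0+\beta_1)PQ\ge\big(2\sqrt{\beta_0\beta_1}+\beta_0+\beta_1\big)PQ\ge PQ.\qquad∎$$

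### 3.1 Relation to Other Coordinate Updates

When $a=b$, the balanced marginal is $\xi_j\propto e^{a_j}$, which is the block coordinate ascent update of Sahin et al. (2020).

The loss $\max\{a_j-a_J,b_j-b_J\}$ and the monotonicity of $a-b$ come from Niazadeh et al. (2018). They play a zero-sum game for each coordinate, with a strategy supported on two levels. Such a strategy has entropy at most $\log 2$, whereas the ELBO may require $\log k$. Our marginal is instead a symmetric logit equilibrium, in the sense of McKelvey & Palfrey (1995), of the game with this loss as payoff. The resulting term $\log\xi_j$ is what permits a comparison with $\log Z$.

## 4 Variational Inference with Optimal Guarantees

We use balanced marginals inside the double greedy scheme of Buchbinder et al. (2015).

> **Algorithm 1 (Balanced Double Greedy).** For $i=1,\dots,n$:
>
> 1. Let $a_i=G_i(\rho_1,\dots,\rho_{i-1},e_0,\dots,e_0)$.
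> 2. Let $b_i=G_i(\rho_1,\dots,\rho_{i-1},e_u,\dots,e_u)$.
> 3. Let $\rho_i$ be $\eta$-balanced for $(a_i,b_i)$, with associated numbers $\Gamma_i,P_i,Q_i$.
>
> Return $\rho$.

The vectors $a_i-b_i$ are nondecreasing by Proposition 1. For given weights, define
$$\gamma^*=\inf_{\xi}\big(-\beta_0\log\xi_0-\beta_1\log\xi_u\big)=\beta_0\log\frac{\beta_0+\beta_1}{\beta_0}+\beta_1\log\frac{\beta_0+\beta_1}{\beta_1}.$$
The infimum is over positive probability vectors, and a term with weight zero is read as zero.

**Theorem 1.** *The output of Algorithm 1 satisfies*
$$\log Z\le\mathrm{ELBO}(\rho)+\sum_i\Gamma_i+n\eta. \tag{3}$$
*Moreover, simultaneously for all admissible weights,*
$$\mathrm{ELBO}(\rho)\ge\alpha\log Z+\beta_0f(\mathbf 0)+\beta_1f(\mathbf u)+\gamma^*n-n\eta. \tag{4}$$
*The weights $(\frac12,\frac14,\frac14)$ and $\eta=0$ give (1).*

*Proof.* For a state $x$, put $\phi_i(x)=F(\rho_1,\dots,\rho_i,e_{x_{i+1}},\dots,e_{x_n})$. Then $\phi_0(x)=f(x)$ and $\phi_n(x)=F(\rho)$.

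Let $g=G_i(\rho_1,\dots,\rho_{i-1},e_{x_i},\dots,e_{x_n})$. By Proposition 1, both $a_i-g$ and $g-b_i$ are nondecreasing. Proposition 2(1) gives
$$\phi_{i-1}(x)-\phi_i(x)=g_{x_i}-\langle\rho_i,g\rangle\le\Gamma_i+H(\rho_i)+\log\rho_{i,x_i}+\eta.$$
Summing over $i$, we obtain
$$f(x)\le\mathrm{ELBO}(\rho)+\sum_i\Gamma_i+n\eta+\log q_\rho(x). \tag{5}$$
Exponentiating and summing over $x$ proves (3).

Next, $\phi_i(\mathbf 0)-\phi_{i-1}(\mathbf 0)=\langle\rho_i-e_0,a_i\rangle$ and $\phi_i(\mathbf u)-\phi_{i-1}(\mathbf u)=\langle\rho_i-e_u,b_i\rangle$. Summing Proposition 2(2) over $i$ therefore gives
$$\mathrm{ELBO}(\rho)-f(\mathbf 0)\ge\sum_i(P_i-\Gamma_i-\log\rho_{i,0})-n\eta, \tag{6}$$
$$\mathrm{ELBO}(\rho)-f(\mathbf u)\ge\sum_i(Q_i-\Gamma_i-\log\rho_{i,u})-n\eta. \tag{7}$$
Combine (3), (6) and (7) with the weights $\alpha$, $\beta_0$ and $\beta_1$:
$$\begin{aligned}&\mathrm{ELBO}(\rho)-\alpha\log Z-\beta_0f(\mathbf 0)-\beta_1f(\mathbf u)\\&\qquad\ge\sum_i(\beta_0P_i+\beta_1Q_i-\Gamma_i)+\sum_i(-\beta_0\log\rho_{i,0}-\beta_1\log\rho_{i,u})-n\eta.\end{aligned}$$
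The first sum is nonnegative by Proposition 2(3). The second is at least $\gamma^*n$. ∎

We record three consequences for $\eta=0$ and $f(\mathbf 0)+f(\mathbf u)\ge0$.

1. **A certified interval.** Averaging (6) and (7), and using $P_i+Q_i\ge4\Gamma_i$, gives $\sum_i\Gamma_i\le\mathrm{ELBO}(\rho)-n\log2$. So the computed lower and upper bounds on $\log Z$ are within a factor of two. They coincide when $f$ is separable.
2. **No loss of entropy for sets.** Let $k=2$. Every distribution $\mu$ has $H(\mu)\le n\log2$, so (1) gives $\mathrm{ELBO}(\rho)\ge\frac12\mathbb E_\mu f+H(\mu)$. Equivalently,
$$\mathrm{ELBO}(\rho)\ge\log\sum_xe^{f(x)/2}.$$
Only the energy is halved. With a nonnegative linear regularizer in place of the entropy, such a guarantee is impossible with polynomially many queries (Qi, 2022).
3. **Further ascent is safe.** Block coordinate ascent started at $\rho$ preserves (3) and (4), since it never lowers the ELBO.

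### 4.1 Optimality

Fix $k\ge2$, weights $(\alpha,\beta_0,\beta_1)$ and $\gamma\in\mathbb R$. Call this choice *attainable* if for every $\varepsilon>0$ there is a randomized algorithm with the following property. On every integer submodular $f$, it makes $\mathrm{poly}(n)$ value queries and, with probability at least $2/3$, returns $\rho$ with
$$\mathrm{ELBO}(\rho)\ge\alpha\log Z+\beta_0f(\mathbf 0)+\beta_1f(\mathbf u)+\gamma n-\varepsilon M. \tag{8}$$
The three coefficients in any such guarantee must sum to one, because a constant can be added to $f$.

**Theorem 2.** *For every $k\ge2$, a choice is attainable if and only if $\alpha^2\le4\beta_0\beta_1$ and $\gamma\le\gamma^*$. Furthermore, for fixed $\varepsilon>0$, attaining $(\frac12+\varepsilon)\max_\rho\mathrm{ELBO}(\rho)$ with probability $2/3$ on all nonnegative $f$ requires $e^{\Omega(n)}$ value queries.*

Thus $1/2$ is optimal for both benchmarks, the best ELBO and $\log Z$. The appendix contains this proof and all remaining ones.

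## 5 Continuous Variables

Sahin et al. (2020) suggest discretizing continuous models. Theorem 1 gives this approach a guarantee. Let $f$ be submodular on $[0,1]^n$, with $|f(z)-f(z')|\le\ell\|z-z'\|_1$. Let $Z_c=\int e^f$, and define $\mathrm{ELBO}_c$ using differential entropy.

**Proposition 3.** *Run Algorithm 1 with $\eta=0$ and $k=\max\{2,\lceil3\ell\rceil\}$ on $x\mapsto f(x/u)$. Spread the mass of level $j$ uniformly over $[j/k,(j+1)/k]$. The resulting product density satisfies*
$$\mathrm{ELBO}_c\ge\tfrac12\log Z_c+\tfrac14\big(f(\mathbf 0)+f(\mathbf 1)\big)-\tfrac n2\big(1+\log(1+3\ell/2)\big).$$
*For each $\ell>0$ there is an $f$ on which every density loses at least $\frac n2\log(\ell/2)$ relative to the first two terms.*

## 6 Algorithms

### 6.1 Computing a Balanced Marginal

Let $C_j=\xi_0+\dots+\xi_j$. Since $d$ is nondecreasing,
$$U_{j+1}-U_j=(b_{j+1}-b_j)+C_j(d_{j+1}-d_j). \tag{9}$$
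So a positive $\xi$ is $0$-balanced exactly when
$$\log\frac{\xi_{j+1}}{\xi_j}=C_j(a_{j+1}-a_j)+(1-C_j)(b_{j+1}-b_j)\qquad(0\le j<u).$$
The first entry determines all the others, which leaves a search in one dimension.

**Proposition 4.** *If $a-b$ is nondecreasing, a $0$-balanced vector exists. If the entries of $a$ and $b$ lie in an interval of length $M$ and $0<\omega<1$, a $2M\omega$-balanced vector can be found in $O(k^2\log(2+M)+k\log(1/\omega))$ operations.*

The GME can be evaluated exactly in polynomial time for both applications of Sahin et al. (2020). Their revenue objective is a sum of pairwise terms. Their facility location objective requires expected maxima of independent discrete variables. For these models Algorithm 1 is deterministic. For a general value oracle we sample.

**Proposition 5.** *Let $\rho\preceq\rho'$ and $\varepsilon,\delta\in(0,1)$. Using $O(k\varepsilon^{-2}\log(k/\delta))$ nonadaptive value queries, one can compute a vector that is $\varepsilon M$-balanced for $(G_i(\rho),G_i(\rho'))$ with probability at least $1-\delta$.*

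Apply this at each step with parameters $\varepsilon/n$ and $\delta/n$. Algorithm 1 then makes $O(n^3k\varepsilon^{-2}\log(nk/\delta))$ queries, and (4) holds with $n\eta=\varepsilon M$ with probability at least $1-\delta$. If $f\ge0$, then $M\le\log Z$, and so
$$\mathrm{ELBO}(\rho)\ge(\tfrac12-\varepsilon)\log Z+\tfrac n2\log2.$$

### 6.2 The Parallel Algorithm

Frank-Wolfe methods update all marginals at once, and balanced marginals can be used in the same way. We follow the parallel double greedy approach of Chen et al. (2019) and Ene et al. (2018), including its interior starting points and its potential. Those works treat set functions and DR-submodular functions on a box.

Fix $0<\varepsilon\le1/8$ and let $R=1+\lceil(2/\varepsilon)\log(1/\varepsilon)\rceil$. Choose step sizes with $\tau_{r-1}=(1-\varepsilon)\tau_r$ and $\sum_{r=1}^R\tau_r=1-2\varepsilon$. For a state $x$ and $0\le r\le R$, write
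$$\rho_i^r(x)=\varepsilon(e_0+e_u)+\sum_{s\le r}\tau_s\xi_i^s+\Big(\sum_{s>r}\tau_s\Big)e_{x_i}.$$

> **Algorithm 2.** In round $r=1,\dots,R$, for all $i$ in parallel, let $\xi_i^r$ be $\eta$-balanced for
> $$a_i^r=G_i(\rho^{r-1}(\mathbf 0)),\qquad b_i^r=G_i(\rho^{r-1}(\mathbf u)).$$
> Return $\rho=\rho^R(x)$, which does not depend on $x$.

**Theorem 3.** *If $f\ge0$ and $\eta\le\varepsilon M/n$, then Algorithm 2 returns $\rho$ with $\mathrm{ELBO}(\rho)\ge(\frac12-4\varepsilon)\log Z$.*

By Proposition 5, each round needs one polynomial batch of value queries. Running the algorithm on $\Lambda f$ gives $F(\rho)\ge(\frac12-4\varepsilon)\max f-(n\log k)/\Lambda$, with a query count independent of $\Lambda$. Thus constantly many rounds also suffice for integer submodular maximization without diminishing returns.

## 7 Related Work

Djolonga & Krause (2014) bound the partition function of submodular set models using modular functions, and (5) is an upper bound of that kind. Djolonga et al. (2018) obtain a certifiable $e/(e-1)$ approximation of $\log Z$ for facility location and weighted coverage models on matroid bases. Our result concerns unconstrained models and allows every integer submodular energy. For $k=2$, Bian et al. (2019) guarantee $\frac12\max\mathrm{ELBO}+\frac14(f(\mathbf 0)+f(\mathbf u))$. The bound (1) exceeds this by at least $\frac n2\log2$ on every instance.

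Double greedy and its telescoping analysis are due to Buchbinder et al. (2015). Without diminishing returns, Gottschalk & Peis (2015) obtain $1/3$ for maximizing $f$ on the integer lattice, and Niazadeh et al. (2018) obtain $1/2$ on a box. The trade-off curve $\alpha^2=4\beta_0\beta_1$ appears, in another parametrization and without entropy, in the double greedy analyses of Qi (2022) and Buchbinder & Feldman (2024). Aggarwal & Lu (2026) use double greedy chains to derive affine upper bounds on DR-submodular functions. Our query lower bound adapts the construction of Feige et al. (2011).

## 8 Conclusion

We determined the approximability of mean-field inference for probabilistic integer submodular models in the value oracle model. The optimal factor is $1/2$ for every number of levels, and it holds against the true log-partition function. Balanced marginals attain it in one pass, or up to $\varepsilon$ in constantly many parallel rounds. Like the earlier guarantees, ours concern the variational objective and do not assert that individual marginals are close to those of $p$.

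## References

- Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
- Aggarwal, V. and Lu, Y. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
- Bian, Y., Buhmann, J. M., and Krause, A. Optimal continuous DR-submodular maximization and applications to provable mean field inference. ICML, 2019.
- Buchbinder, N. and Feldman, M. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
- Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.
- Chen, L., Feldman, M., and Karbasi, A. Unconstrained submodular maximization with constant adaptive complexity. STOC, 2019.
- Djolonga, J. and Krause, A. From MAP to marginals: Variational inference in Bayesian submodular models. NeurIPS, 2014.
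- Djolonga, J., Jegelka, S., and Krause, A. Provable variational inference for constrained log-submodular models. NeurIPS, 2018.
- Ene, A., Nguyen, H. L., and Vladu, A. A parallel double greedy algorithm for submodular maximization. arXiv, 2018.
- Feige, U., Mirrokni, V., and Vondrák, J. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
- Gottschalk, C. and Peis, B. Submodular function maximization over distributive and integer lattices. arXiv:1505.05423, 2015.
- McKelvey, R. and Palfrey, T. Quantal response equilibria for normal form games. Games Econ. Behav., 1995.
- Niazadeh, R., Roughgarden, T., and Wang, J. R. Optimal algorithms for continuous non-monotone submodular and DR-submodular maximization. NeurIPS, 2018.
- Qi, B. On maximizing sums of non-monotone submodular and linear functions. arXiv:2205.15874, 2022.
- Sahin, A., Bian, Y., Buhmann, J. M., and Krause, A. From sets to multisets: Provable variational inference for probabilistic integer submodular models. ICML, 2020.

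## Appendix: Deferred Proofs

### Proof of Theorem 2

Sufficiency follows from Theorem 1 and Proposition 5.

*Necessity of $\gamma\le\gamma^*$.* Fix a positive probability vector $\pi$ and take $f(x)=\sum_i\log\pi_{x_i}$. Then $\log Z=0$ and $M=nc$, where $c$ depends only on $\pi$. Since every ELBO is at most zero, (8) forces
$$\gamma\le-\beta_0\log\pi_0-\beta_1\log\pi_u+\varepsilon c.$$
Let $\varepsilon\to0$ and then take the infimum over $\pi$.

*The hard instances.* Fix $s\in(0,1)$ and $\delta\in(0,1/4)$. Let $n$ be even and large, and put $\Lambda=n^2$. Draw independent uniform signs $\sigma_2,\sigma_4,\dots,\sigma_n$, and set $\sigma_{2j-1}=-\sigma_{2j}$. With $z=x/u$, define
$$t=\frac1n\sum_iz_i,\qquad y=\frac1n\sum_i\sigma_iz_i,\qquad\psi(y)=(|y|-\delta)_+^2,$$
$$f_\sigma(x)=\Lambda\big[\psi(y)-(t-s)^2\big],\qquad f_*(x)=-\Lambda(t-s)^2.$$

The derivative of $f_\sigma$ in $z_i$ is $\frac\Lambda n[\sigma_i\psi'(y)-2(t-s)]$. Since $\psi'$ is $2$-Lipschitz, this is nonincreasing in every $z_j$. Thus $f_\sigma$ is submodular, and so is $f_*$.

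Since $|y|\le1/2$, we have $\psi\le1/4$ and $M\le2\Lambda$. Moreover,
$$f_\sigma(\mathbf 0)=-\Lambda s^2,\qquad f_\sigma(\mathbf u)=-\Lambda(1-s)^2,\qquad\max f_\sigma\ge\Lambda\big(s(1-s)-\delta\big). \tag{10}$$
The last bound uses the point $z_i=(1+\sigma_i)/2$, where $t=y=1/2$.

For fixed $x$, the number $y$ is a sum of $n/2$ independent signs with coefficients of size at most $1/n$. Hoeffding's inequality gives $\Pr_\sigma(|y|>\delta)\le2e^{-\delta^2n}$.

Consider an algorithm with at most $e^{\delta^2n/2}$ queries. Fix its random bits, run it on $f_*$, and let $\rho$ be its output. By a union bound, the run on $f_\sigma$ is identical except with probability $2e^{-\delta^2n/2}$ over $\sigma$. By Markov's inequality, $q_\rho(|y|>\delta)\le\delta$ except with probability $2e^{-\delta^2n}/\delta$. Outside these two events, the output on $f_\sigma$ satisfies
$$\mathrm{ELBO}(\rho)\le\delta\Lambda+n\log k\le2\delta\Lambda. \tag{11}$$
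Averaging over the random bits, we find a fixed $\sigma$ on which (11) holds with probability $1-o(1)$.

*Necessity of $\alpha^2\le4\beta_0\beta_1$.* Suppose that $\alpha^2>4\beta_0\beta_1$. Then $\alpha v-\beta_0v^2-\beta_1>0$ for some $v>0$. With $s=v/(1+v)$ this becomes
$$\kappa:=\alpha s(1-s)-\beta_0s^2-\beta_1(1-s)^2>0.$$
Choose $\delta=\varepsilon=\kappa/7$. For large $n$ we have $|\gamma|n\le\delta\Lambda$. By (10), the right side of (8) is then at least $(\kappa-2\delta-2\varepsilon)\Lambda=3\delta\Lambda$. This contradicts (11).

*The last statement.* Take $s=1/2$ and add $\Lambda/4$ to $f_\sigma$ and $f_*$, which makes them nonnegative. With probability $1-o(1)$, the algorithm's ELBO is at most $(\frac14+2\delta)\Lambda$. The best ELBO is at least $(\frac12-\delta)\Lambda$. For small $\delta$, the ratio is below $\frac12+\varepsilon$. ∎

### Proof of Proposition 3

The point $j/u$ lies in $[j/k,(j+1)/k]$. So on the cell of $x$, the function $f$ differs from $f(x/u)$ by at most $n\ell/k$. Let $Z$ and $\mathrm{ELBO}$ refer to the discrete model. Then
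$$\mathrm{ELBO}_c\ge\mathrm{ELBO}(\rho)-n\log k-n\ell/k,\qquad\log Z\ge\log Z_c+n\log k-n\ell/k.$$
Combining these with (1), the total loss is at most $\frac n2\log(k/2)+\frac{3n\ell}{2k}$. The first claim follows from $3\ell\le k\le3\ell+2$.

For the second, take $f(z)=-\ell\sum_i\min\{z_i,1-z_i\}$. It vanishes at $\mathbf 0$ and $\mathbf 1$, and $Z_c\le(2/\ell)^n$. Hence every density has
$$\mathrm{ELBO}_c\le\log Z_c\le\tfrac12\log Z_c-\tfrac n2\log(\ell/2).\qquad∎$$

### Proof of Proposition 4

For $\theta\in\mathbb R$, define recursively
$$y_0=\theta,\qquad S_j=\sum_{t\le j}e^{y_t},\qquad y_{j+1}=y_j+(b_{j+1}-b_j)+(d_{j+1}-d_j)\min\{1,S_j\}.$$
By induction, every $y_j$ is continuous and strictly increasing in $\theta$, and $y_j\le\theta+a_j-a_0\le\theta+M$. Thus $S_u\le1$ at $\theta=-M-\log k$, while $S_u\ge1$ at $\theta=0$. So $S_u=1$ at some point in between.

Suppose that $e^{-\omega}\le S_u\le1$ for some $\omega\ge0$, and put $\xi_j=e^{y_j}/S_u$. Then $0\le C_j-S_j=C_j(1-S_u)\le\omega$. By (9), the consecutive differences of the vector $(U_j-\log\xi_j)_j$ are $(d_{j+1}-d_j)(C_j-S_j)$. Its entries therefore lie in an interval of length at most $\omega(d_u-d_0)\le2M\omega$. Their mean under $\xi$ is $\Gamma+H(\xi)$, so $\xi$ is $2M\omega$-balanced. The case $\omega=0$ proves existence.

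Both $\log S_j$ and $\min\{1,S_j\}$ are $1$-Lipschitz in $(y_0,\dots,y_j)$ for the maximum norm. By induction, $\log S_u$ is Lipschitz in $\theta$ with constant
$$\prod_{j<u}(1+d_{j+1}-d_j)\le(1+2M)^k.$$
After $O(k\log(2+M)+\log(1/\omega))$ bisection steps, the left endpoint satisfies $e^{-\omega}\le S_u\le1$. Each step takes $O(k)$ operations. ∎

### Proof of Proposition 5

Draw $N=\lceil32\varepsilon^{-2}\log(4k/\delta)\rceil$ independent coupled pairs $x\le x'$. Let $\hat a_j$ and $\hat b_j$ be the sample means of $f(j,x_{-i})$ and $f(j,x'_{-i})$. The inequality in the proof of Proposition 1 holds for each pair, so $\hat a-\hat b$ is nondecreasing. Proposition 4 with $\omega=\varepsilon/4$ gives a vector $\xi$ that is $\varepsilon M/2$-balanced for $(\hat a,\hat b)$.

By Hoeffding's inequality, with probability at least $1-\delta$, all $2k$ estimates have error at most $\varepsilon M/8$. Replacing them by the true values, with $\xi$ fixed, changes each $U_j$ and $\Gamma$ by at most $\varepsilon M/4$. Hence (2) holds for the true vectors with $\eta=\varepsilon M$. ∎

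### Proof of Theorem 3

Put $L=\log Z$. Since $f\ge0$, we have $0\le F\le L$ and $n\eta\le\varepsilon L$.

Let $\Gamma_r$ and $H_r$ be the sums over $i$ of the quantities $\Gamma$ and $H(\xi_i^r)$ in round $r$. Define $a_i^r$ and $b_i^r$ also for $r=R+1$, and put
$$W_r=\sum_i\langle e_u-e_0,\ a_i^r-b_i^r\rangle.$$
Then $W_{R+1}=0$. For $r\le R$, the number $W_r$ is the sum over $i$ of $P+Q$, so $W_r\ge4\Gamma_r$.

A bar denotes a weighted sum over the rounds, as in $\bar\Gamma=\sum_{r=1}^R\tau_r\Gamma_r$. Let $V=F(\rho)+\bar H$. Entropy is concave and nonnegative, so $0\le V\le\mathrm{ELBO}(\rho)$.

*Step 1: comparison with $\log Z$.* Start at the point mass at $x$. Move a fraction $\varepsilon/(1-\varepsilon)$ of the way to the point mass at $\mathbf 0$, and then a fraction $\varepsilon$ of the way to the point mass at $\mathbf u$. This ends at $\rho^0(x)$. By Proposition 1, $F$ is concave on both segments, and it is nonnegative. Therefore
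$$F(\rho^0(x))\ge(1-2\varepsilon)f(x).$$

Every point of the segment from $\rho^{r-1}(x)$ to $\rho^r(x)$ lies between $\rho^{r-1}(\mathbf 0)$ and $\rho^{r-1}(\mathbf u)$ in the order $\preceq$. The direction of this segment in block $i$ is $\tau_r(\xi_i^r-e_{x_i})$. Integrating Proposition 2(1) along it gives
$$F(\rho^{r-1}(x))-F(\rho^r(x))\le\tau_r\Big(\Gamma_r+H_r+\sum_i\log\xi^r_{i,x_i}+\varepsilon L\Big).$$
Sum over $r$ and average over $x\sim p$. Gibbs' inequality gives $\mathbb E_p\sum_i\log\xi^r_{i,x_i}\le-H(p)$. Since $\mathbb E_pf+H(p)=L$, we obtain
$$(1-3\varepsilon)L\le V+\bar\Gamma. \tag{12}$$

*Step 2: the two extreme paths.* We have $\rho^{r-1}(\mathbf 0)\preceq\rho^r(\mathbf 0)$ and $\rho^r(\mathbf u)\preceq\rho^{r-1}(\mathbf u)$. By concavity, the increase of $F$ along each of these steps is at least its derivative at the end of the step. So the sum of the two increases in round $r$ is at least
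$$\tau_r\sum_i\Big(\langle\xi_i^r-e_0,a_i^{r+1}\rangle+\langle\xi_i^r-e_u,b_i^{r+1}\rangle\Big).$$
The vectors $a_i^r-a_i^{r+1}$ and $b_i^{r+1}-b_i^r$ are nondecreasing. Consequently,
$$\sum_i\Big(\langle\xi_i^r-e_0,\ a_i^r-a_i^{r+1}\rangle+\langle e_u-\xi_i^r,\ b_i^{r+1}-b_i^r\rangle\Big)\le W_r-W_{r+1}.$$
Apply Proposition 2(2), dropping its nonnegative terms $-\log\xi_0$ and $-\log\xi_u$. The sum of the two increases is then at least
$$\tau_r\big(W_r-2\Gamma_r-2H_r-2\varepsilon L-(W_r-W_{r+1})\big).$$
Both paths start at nonnegative values and end at $F(\rho)$. Hence
$$2V\ge\bar W-2\bar\Gamma-2\varepsilon L-\sum_r\tau_r(W_r-W_{r+1}). \tag{13}$$

*Step 3: the discretization error.* Summation by parts gives
$$\sum_r\tau_r(W_r-W_{r+1})=\tau_1W_1+\sum_{r\ge2}(\tau_r-\tau_{r-1})W_r\le\varepsilon^2W_1+\varepsilon\bar W,$$
where we used $\tau_1\le(1-\varepsilon)^{R-1}\le\varepsilon^2$.

Let $\varphi(s)$ be the value of $F$ when every marginal equals $(1-s)e_0+se_u$. This function is concave and takes values in $[0,L]$. Therefore $W_1=\varphi'(\varepsilon)-\varphi'(1-\varepsilon)\le2L/\varepsilon$.

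Substituting into (13) and using $\bar W\ge4\bar\Gamma$, we obtain
$$(1-2\varepsilon)\bar\Gamma\le V+2\varepsilon L.$$
Together with (12), this gives $(1-2\varepsilon)(1-3\varepsilon)L\le2V+2\varepsilon L$. Thus
$$\mathrm{ELBO}(\rho)\ge V\ge\tfrac12(1-7\varepsilon)L\ge(\tfrac12-4\varepsilon)\log Z.\qquad∎$$
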